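# Adaptive Sparse Recovery with Active Importance Sampling: The Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing linear measurements adaptively makes sparse recovery cheaper, but the size of the saving has remained open. For $k$-sparse approximation in dimension $m$, the best known bounds are $O(k\log\log(m/k))$ and $\Omega(k+\log\log m)$. We show that neither is tight in general. For all $k$ and $m$, the optimal number of measurements is
$$\Theta\left(\frac{kD}{\log\min\{D,2k\}}\right),\qquad\text{where } D=2+\frac{\log\log m}{\log 2k}.$$
The same function gives the randomized complexity of approximating the unit ball of $\ell_p^m$ in $\ell_q^m$, for $1\le p\le 2$ and $p<q<\infty$. The lower bound treats an arbitrary sensing algorithm as an active importance sampler, and uses a defensive change of measure to limit how fast the cross-entropy of its proposal can fall. The matching algorithm lets many searches share each measurement.

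## 1 Introduction

*Compressed sensing* (Candès et al., 2006; Donoho, 2006) asks how many linear measurements of a vector $x\in\mathbb R^m$ are needed to compete with its best $k$-sparse approximation. It is also a basic model of active learning, in which a learner selects the covariates of a sparse linear regression. When all measurements are fixed in advance, the answer is of order $k\log(m/k)$ (Do Ba et al., 2010).

An *adaptive* algorithm can use early answers to concentrate later measurements on promising coordinates. Indyk et al. (2011) showed that $O(k\log\log(m/k))$ measurements then suffice. Price & Woodruff (2013) proved that this is optimal for $k=1$. For larger $k$, the best lower bound we know of is $\Omega(k+\log\log m)$. The open question is whether $k$ searches must each pay $\log\log m$, or can share that cost.

Our lower bound can be phrased in terms of *active importance sampling* (IS), in the form developed by Papini et al. (2024) for policy gradients. They show that the best distribution for sampling a vector-valued function is proportional to its norm. They measure progress toward that distribution by cross-entropy, and they use defensive sampling to bound importance weights. We also use defensive sampling, and the columns of a measurement matrix give an analogue of their distribution. Every sensing algorithm then defines a proposal over coordinates, and we can bound how quickly that proposal finds the support.

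**Original Contributions** We determine the order of the adaptive measurement complexity for all $k$ and $m$. It is
$$\Phi(k):=\frac{kD_k}{\log\min\{D_k,2k\}},\qquad D_k:=2+\frac{\log\log m}{\log 2k}.\tag{1}$$

- We give an algorithm that uses $O(\Phi(k))$ measurements. It alternates between estimating a coordinate and refining where to measure it, and it superposes searches that are at different stages (Section 3).
- We prove that every adaptive randomized algorithm needs $\Omega(\Phi(k))$ measurements, with no restriction on the number of rounds. This exceeds $k+\log\log m$ by an unbounded factor whenever $k\to\infty$ and $k=(\log m)^{o(1)}$ (Section 4).
- Both bounds extend to approximation of $\ell_p^m$ in $\ell_q^m$, for $1\le p\le2$ and $p<q<\infty$ (Theorem 4).

Appendix A collects standard Gaussian facts, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation** Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $m\ge4$. The coordinate vectors are $e_j$. For a positive definite matrix $N$, we write $\|v\|_{N^{-1}}=(v^\top N^{-1}v)^{1/2}$. The Euclidean distance from $x$ to the set of $k$-sparse vectors is $\mathrm{tail}_k(x)$.

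**Sensing algorithms** An algorithm with $n$ measurements observes $y_t=\langle w_t,x\rangle$ for $t\in[n]$ and returns an estimate $\hat x$. Each $w_t\in\mathbb R^m$, and the estimate, is a measurable function of the preceding answers and of internal randomness. Only measurements are counted.

**Recovery problems** For $C>1$, let $n_{\rm sp}(k,m,C)$ be the least $n$ for which some algorithm satisfies
$$\mathbb P\big(\|\hat x-x\|_2\le C\,\mathrm{tail}_k(x)\big)\ge 2/3\qquad\text{for every }x\in\mathbb R^m.$$
For $p<q$, let $n_{p,q}(k,m)$ be the least $n$ for which some algorithm satisfies
$$\mathbb E\|\hat x-x\|_q\le k^{1/q-1/p}\qquad\text{whenever }\|x\|_p\le1.$$

**The function $\Phi$** Write $\phi(k)=\Phi(k)/k=\max\{D_k/\log D_k,\ D_k/\log 2k\}$. For $1\le k'\le k$,
$$\tfrac12\phi(k)\le\phi(k')\le\big(1+\log(k/k')\big)^2\phi(k).\tag{2}$$
Indeed, $\lambda=\log 2k/\log 2k'$ is at most $1+\log(k/k')$, and $D_k\le D_{k'}\le\lambda D_k$. Moreover, $D/\log D$ is increasing up to a factor 2 on $[2,\infty)$. Thus, changing $k$ by a constant factor changes $\Phi(k)$ by at most a constant factor.

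**Active importance sampling** Suppose that the mean of a vector-valued function $\mathbf g$ under a distribution $p$ is estimated by IS. The proposal of minimum variance is proportional to $p(j)\|\mathbf g(j)\|_2$, and its normalizer is $\mathbb E_p\|\mathbf g\|_2$ (Papini et al., 2024, Theorem 1). A proposal is *defensive* if it is spread widely enough to bound the importance weights, for example by mixing it with $p$ (Hesterberg, 1995).

## 3 Pipelined Sensing

In this section, the coordinates are partitioned into $K$ *buckets*, and $x^{(i)}$ is the restriction of $x$ to bucket $i$. We want to locate the dominant coordinate of each bucket that has one. Section 3.1 describes the search within a bucket, and Section 3.2 shows how searches share measurements.

### 3.1 Cells and digits

Set
$$d=\lceil\tfrac12\log 2K\rceil,\qquad \gamma=16\big\lceil\sqrt{\min\{D_K,2K\}}\big\rceil,$$
$$Q_1=10^8,\qquad \gamma_l=\min\{\gamma,Q_l\},\qquad Q_{l+1}=Q_l^{\gamma_l}.$$
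Note that $Q_{l+1}\ge Q_l^{16}$. The number of *stages* $J$ is the least positive multiple of $d$ with $Q_{J+1}\ge m$.

Each coordinate $j$ receives a uniform sign $s_j$. It also receives *digits* $u_{l,r}(j)$, uniform on $[Q_l]$, for $l\in[J]$ and $r\in[80\gamma_l]$. All these variables are independent. We put $u_{l,0}(j)=1$.

To normalize bucket $i$, take four independent standard Gaussian measurements supported on it. Let $\eta_i$ be the Euclidean norm of the answers, replaced by 1 if it is zero, and put $f_j=s_jx_j/\eta_i$. If $x^{(i)}\ne0$, then $\|f^{(i)}\|_2^2$ has the law of $1/\chi^2_4$, whose mean is $1/2$.

A *stage-$l$ cell* consists of the coordinates of one bucket that have prescribed digits at stages $1,\dots,l-1$. The only stage-1 cell of a bucket is the bucket itself. The *leader* of a nonempty cell is its coordinate of largest $|x_j|$, with ties broken by index. For a stage-$l$ cell $A$, define the linear measurements
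$$F_{l,r}(A)=\sum_{j\in A}f_j\,u_{l,r}(j),\qquad 0\le r\le 80\gamma_l.$$
A bucket is *regular at stage $l$* if each of its nonempty stage-$l$ cells $A$, with leader $j$, satisfies
$$|F_{l,r}(A)-f_j\,u_{l,r}(j)|\le Q_l^{-7}\qquad\text{for }0\le r\le80\gamma_l.\tag{3}$$
In that case $F_{l,0}$ estimates the leader's value. If this value is not too small, the ratio $F_{l,r}/F_{l,0}$ reveals a digit of the leader.

**Lemma 1.** *For every $x$ and $2\le l\le J$, each bucket is regular at stage $l$ with probability at least $1-7/Q_l$.*

The lemma covers all cells at once. A search that has entered the wrong cell therefore still behaves predictably, so its mistake does not spread to other searches.

### 3.2 Sharing measurements

We add the measurements of different stages, with rapidly increasing weights, and decode from the highest stage down. Digits are discrete, so they can be decoded and subtracted immediately. Values are real numbers, and an estimated value is too coarse to subtract. We therefore wait until the same bucket has produced a finer estimate at its next stage. The waiting time doubles from one stage to the one below, so we superpose only $d$ values at a time.

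Divide the stages into consecutive *tiers* of $d$ stages, and let $e(l)$ be the last stage in the tier of $l$. Put
$$\lambda_l=2^{e(l)-l},\qquad\theta_1=0,\qquad\theta_{l+1}=\theta_l+\lambda_l.$$
*Job* $(i,l)$ carries out stage $l$ for bucket $i$, on a cell $A_{i,l}$. It *opens* at step $i+\theta_l$ and *closes* at step $i+\theta_{l+1}-1$. It produces a first estimate $\hat F_{i,l}$ of $F_{l,0}(A_{i,l})$, and receives a finer estimate $\tilde F_{i,l}$ for use in subtraction.

**Algorithm 1: Pipelined localization.** Normalize the buckets and let $A_{i,1}$ be bucket $i$. At each step $1,\dots,K+\theta_{J+1}-1$, do the following, omitting the later jobs of dropped buckets.

1. For each tier with jobs opening now, measure $\sum Q_l^6F_{l,0}(A_{i,l})$, summed over those jobs.
2. For each job $(i,l)$ closing now, let $Y$ be the answer to the measurement in which it opened.
   - Set $\hat F_{i,l}=Q_l^{-6}\big(Y-\sum Q_{l'}^6\tilde F_{i',l'}\big)$, summing over the jobs with $l'>l$ in that measurement.
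   - If $l$ is not first in its tier, set $\tilde F_{i,l-1}=\hat F_{i,l}$.
   - If $|\hat F_{i,l}|<1/Q_l$, drop the bucket.
   - If the bucket is dropped or $l=e(l)$, measure $\tilde F_{i,l}=F_{l,0}(A_{i,l})$ separately.
3. For each $r\in[80\gamma]$, measure $Y=\sum Q_l^3F_{l,r}(A_{i,l})$, summed over the undropped closing jobs with $r\le80\gamma_l$. Process these jobs in decreasing order of $l$. For each, let $\hat u_{i,l,r}$ be the element of $[Q_l]$ nearest to $Y/(Q_l^3\hat F_{i,l})$, and subtract $Q_l^3\hat F_{i,l}\hat u_{i,l,r}$ from $Y$.
4. For each undropped closing job, let $A_{i,l+1}$ be the part of $A_{i,l}$ with the decoded digits.

At the end, return the element of every cell $A_{i,J+1}$ that is a singleton.

**Theorem 1.** *Algorithm 1 is well defined and uses $O(\Phi(K))$ measurements. Let $\kappa=Q_1^{-10}$. If coordinate $j$ of bucket $i$ satisfies $x_j\neq0$ and $\|x^{(i)}-x_je_j\|_2\le\kappa|x_j|$, then $j$ is returned with probability at least $0.999$, whatever the other buckets contain.*

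Standard hashing and repetition arguments turn this guarantee into recovery bounds.

**Theorem 2.** *For $0<\varepsilon\le1$, we have $n_{\rm sp}(k,m,1+\varepsilon)=O(\Phi(\lceil k/\varepsilon\rceil))$. For $1\le p\le2$ and $p<q<\infty$, we have $n_{p,q}(k,m)=O_{p,q}(\Phi(k))$.*

## 4 Theoretical Analysis of Arbitrary Algorithms

Algorithm 1 saves two logarithmic factors, one by sharing digits and one by sharing values. Section 4.1 develops the tool that limits the first saving for every algorithm. Section 4.2 does the same for the second.

**The hard instance** Let $M=2^h$, and take $k$ disjoint blocks $B_1,\dots,B_k$ of $M$ coordinates each. On their union, set
$$x=\sum_{i=1}^k a_ie_{I_i}+z,\qquad z_j=\sqrt{V_j}\,\xi_j.\tag{4}$$
We call $a_ie_{I_i}$ the $i$-th *spike*. Its location $I_i$ is uniform on $B_i$. The $a_i$ and $\xi_j$ are standard Gaussian, and
$$\mathbb P(V_j=h^{-4}4^{-l})=\frac{2^l}{2M-1},\qquad l=0,\dots,h.$$
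All these variables are independent. The noise is small even in $\ell_1$, since $\mathbb E\|z\|_1\le kM\,\mathbb E\sqrt{V_j}\le 2k/h$.

Fix a deterministic algorithm that makes $n$ measurements, with $k\le n\le h^{1/8}$, and returns guesses $\hat I_i\in B_i$. We may assume that its measurement vectors are always linearly independent. A dependent one has a known answer, and can be replaced by a coordinate vector outside the current span. Let $W_t$ be the matrix with rows $w_1,\dots,w_t$. It is a function of $y_1,\dots,y_{t-1}$.

### 4.1 The proposal of a sensing algorithm

Define
$$N_t=W_t\,\mathrm{diag}(V)\,W_t^\top,\qquad g_t(j)=\|W_te_j\|_{N_t^{-1}}\qquad(t\in[n]).$$
Thus $g_t(j)$ is the strength, relative to the noise, with which coordinate $j$ has been measured. Put $g_0=0$, and encode the final guesses by $g_{n+1}(j)=M\,\mathbf 1\{j=\hat I_i\}$ for $j\in B_i$. The *proposal* for block $i$ is
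$$\pi_{t,i}(j)=\frac{1+g_t(j)}{\sum_{j'\in B_i}(1+g_t(j'))},\qquad j\in B_i.$$
For $t\le n$, this is a defensive mixture of the uniform distribution and the minimum-variance proposal for the whitened columns $N_t^{-1/2}W_te_j$. It depends only on $V$ and $y_1,\dots,y_{t-1}$. Write
$$G_i(t)=1+g_t(I_i),\qquad R_i(t)=M\pi_{t,i}(I_i).$$
Then $\mathbb E\log R_i(t)$ is the reduction in cross-entropy relative to uniform guessing. The next lemma bounds the normalizer of the proposal, and so relates $G_i$ to $R_i$.

**Lemma 2.** *The random variable $Z=M^{-1}\sum_jg_n(j)$ satisfies $\mathbb EZ\le h^2(k+23n)$.*

We also track how precisely the amplitude of a spike has been measured. For $P\subseteq[k]$, put
$$\Sigma_t^P=N_t+\sum_{i\in P}(W_te_{I_i})(W_te_{I_i})^\top,\qquad \rho_i(t)=\|W_te_{I_i}\|_{(\Sigma_t^{P\setminus\{i\}})^{-1}}.$$
This is the signal-to-noise ratio of spike $i$ when the other spikes in $P$ count as noise. By fact (G1) of Appendix A, $g_t(j)$ and $\rho_i(t)$ are nondecreasing for $t\le n$, and $\rho_i(t)\le G_i(t)$.

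**Lemma 3** (Defensive change of measure). *Fix $P\subseteq[k]$, a nonempty $S\subseteq[k]\setminus P$, and deterministic times $t_i\in[n+1]$ for $i\in S$. Let $t^*=\max_it_i$ and $\bar\mu_t=\sum_{i\in S:\,t_i>t}|a_i|\rho_i(t)$. Then*
$$\mathbb E\left[\frac{\prod_{i\in S}R_i(t_i)}{\prod_{t<t^*}4(1+\bar\mu_t^2)}\right]\le1.$$

The denominator has one factor per measurement, however many spikes are in $S$. Spikes with comparable signal-to-noise ratios must therefore share the gain from each answer.

### 4.2 Counting gains in precision

For $0\le s<t\le n$, call the interval $(s,t]$ a *jump of spike $i$* if
$$\rho_i(t)>k\,G_i(s).$$
During a jump, the amplitude becomes known much more precisely than the first $s$ measurements could allow. Let $U_i$ be the largest number of disjoint jumps of spike $i$. Let $U_i'$ be the largest value of $\sum\log(2(t-s))$ over families of disjoint jumps of spike $i$.

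**Lemma 4.** *For every realization and every $P$, an interval $(s,t]$ is a jump of at most $t-s$ spikes in $P$. Consequently,*
$$\sum_{i\in P}U_i\le5n\log 2k,\qquad\sum_{i\in P}U_i'=O(n\log^2 2k).$$

Lemma 3 concerns spikes outside $P$, whereas Lemma 4 concerns spikes inside it. Choosing $P$ at random lets us apply both to a typical spike.

**Theorem 3.** *There are absolute constants $h_0$ and $C_0$ with the following property. Let $h\ge h_0$, $k\le n\le h^{1/8}$ and $\nu=n/k$. If an algorithm with $n$ measurements satisfies $\mathbb E|\{i:\hat I_i=I_i\}|\ge k/4$ on the instance (4), then*
$$\log h\le C_0\,\nu\,\log(2k)\,\log\min\{2\nu,2k\}.$$

### 4.3 Measurement complexity

Theorems 2 and 3 give our main result.

**Theorem 4.** *Let $m\ge4$, and let $\Phi$ be as in (1).*

*(a) For every $C>1$ and all $1\le k\le m$, we have $n_{\rm sp}(k,m,C)=\Theta(\Phi(k))$, with constants depending only on $C$.*

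*(b) For every $1\le p\le2$ and $p<q<\infty$, there is $k_0$ such that $n_{p,q}(k,m)=\Theta(\Phi(k))$ for all $k_0\le k\le m$, with constants depending only on $p$ and $q$.*

**Remark 1.** The formula passes through several regimes.

| Sparsity | Order of the optimal number of measurements |
|---|---|
| $k=O(1)$ | $\log\log m$ |
| $k\le(\log\log m)^{O(1)}$ | $k\log\log m/\log^2 2k$ |
| $\log k=\Theta(\sqrt{\log\log m})$ | $k\log k/\log\log k$ |
| $k\ge(\log m)^{\Omega(1)}$ | $k$ |

In particular, a bounded number of measurements per coordinate suffices if and only if $\log\log m=O(\log 2k)$.

## 5 Related Works

**Adaptive Sparse Recovery** Haupt et al. (2011) showed the benefit of repeatedly concentrating measurements on surviving coordinates. Indyk et al. (2011) obtained the bound $O(k\log\log(m/k))$, and Nakos et al. (2018) improved its dependence on the approximation factor. Our search within one bucket is a variant of the ratio test of Indyk et al. The peeling argument in Theorem 2 follows their work and Gilbert et al. (2010). Superposition with successive cancellation comes from information theory (Cover, 1972). Our contribution on the algorithmic side is the schedule, which combines immediate cancellation of digits with delayed cancellation of values.

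**Lower Bounds** Arias-Castro et al. (2013) proved limits on adaptive sensing in Gaussian noise. Price & Woodruff (2013) showed that, for one spike, a measurement can multiply the information about its location by at most a constant. The last part of the proof of Theorem 3 builds on that principle. Kamath & Price (2019) obtained bounds for many spikes when the number of rounds is limited. Our use of a random set $P$ is the sampling symmetry familiar from Clarkson (1995) and Cohen et al. (2015).

**Randomized Approximation** Kunsch et al. (2024) separated adaptive from non-adaptive approximation on $\ell_1$ balls, using Gaussian mixtures for the non-adaptive lower bound. Kunsch & Wnuk (2024a,b) gave adaptive algorithms for $\ell_p$ balls whose cost carries a $\log\log m$ factor. We use their multi-sensitivity scheme in Theorem 2. Krieg et al. (2024) bound the gain from adaptivity for general convex input sets.

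**Active Importance Sampling** Papini et al. (2024) use norm-proportional proposals, cross-entropy and defensive sampling to design a gradient estimator. Here the progress measure $R_i$ can be read in those terms, and the method for bounding it uses defensive sampling. Our proofs do not depend on their theorems.

## 6 Discussion and Conclusions

We have determined the adaptive measurement complexity of sparse recovery up to constant factors. Two constraints explain the answer. Spikes at similar precision share the information in each answer, and a short sequence of measurements can sharply improve only a few amplitudes. Algorithm 1 meets both limits at once.

The algorithm is not practical. It has very large constants, uses many rounds, and relies on exact measurements with a large dynamic range. We have not determined the optimal dependence on the approximation factor or on the failure probability, and Theorem 4(b) excludes $p>2$ and $q=\infty$.

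## A Gaussian Measurements

Let $\varphi_N$ denote the density of $\mathcal N(0,N)$. We use three standard facts.

**(G1)** If $B$ has full row rank, then $\|v\|_{(BB^\top)^{-1}}=\min\{\|c\|_2:Bc=v\}$.

**(G2)** Let $N'=N+cvv^\top$ with $c\ge0$, and put $u=c\|v\|^2_{N^{-1}}$. Then
$$\|v\|^2_{N'^{-1}}=\frac{\|v\|^2_{N^{-1}}}{1+u},\qquad\varphi_N\le\sqrt{1+u}\;\varphi_{N'}.$$
The identity is the Sherman–Morrison formula. The inequality follows from $N'\succeq N$ and $\det N'=(1+u)\det N$.

**(G3)** Let $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let a deterministic algorithm choose linearly independent measurements adaptively. Then $y=(y_1,\dots,y_t)$ has density $\varphi_{W_t\Sigma W_t^\top}(y-W_t\mu)$, where $W_t$ is evaluated at $y$. If $C_t$ is the lower triangular Cholesky factor of $W_t\Sigma W_t^\top$, the last coordinate of $C_t^{-1}(y-W_t\mu)$ is standard Gaussian given the earlier answers.

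To see this, note that $w_t$ is fixed given the earlier answers. By induction, the conditional laws of $x$ and $y_t$ are those of the corresponding fixed design.

## B Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Lemma 1.** Write $Q=Q_l$, and let $f$ be the normalized vector of the bucket. By Markov's inequality, $\|f\|_2^2\le Q$ except with probability $1/(2Q)$. Condition on a normalization for which this holds.

Two distinct coordinates share a stage-$l$ cell with probability at most $Q_{l-1}^{-80\gamma_{l-1}}=Q^{-80}$. Call $j$ *light* if $|f_j|\le Q^{-18}$. At most $Q^{37}$ coordinates are not light, so two of them share a cell with probability at most $Q^{-6}$. Outside this event, every coordinate that is not a leader is light.

Let $X_{A,r}$ be the sum of $f_ju_{l,r}(j)$ over the light coordinates of $A$ other than its leader. Leaders do not depend on the signs. The fourth-moment bound for Rademacher sums therefore gives
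$$\mathbb E\sum_AX_{A,r}^4\le3Q^4\,\mathbb E\sum_A\Big(\sum_{j\in A\text{ light}}f_j^2\Big)^2\le3Q^4\big(Q^{-36}\|f\|_2^2+Q^{-80}\|f\|_2^4\big)\le6Q^{-31}.$$
There are $80\gamma_l+1\le Q^2$ values of $r$. Hence some $|X_{A,r}|$ exceeds $Q^{-7}$ with probability at most $Q^2\cdot Q^{28}\cdot6Q^{-31}=6/Q$. The three failure probabilities sum to at most $7/Q$. ∎

**Proof of Theorem 1.**

*The schedule is feasible.* A stage-$l$ job opened at step $t$ closes at step $t+\lambda_l-1$. Consider a job of stage $l'>l$ in the same measurement. It receives $\tilde F$ when it closes or when its successor in the tier closes, hence by step $t+\frac32\lambda_{l'}-1$. This is early enough because $\lambda_{l'}\le\lambda_l/2$.

*Number of measurements.* We have $\gamma_l=\gamma$ for $l\ge\log\gamma$. Consequently,
$$J\le\log\gamma+\frac{\log\log m}{\log\gamma}+d+2.$$
Since $\log\gamma=O(d)$, the number of tiers is $T=J/d=O(\phi(K))$. Also, $\gamma\le32\sqrt{D_K}=O(\phi(K))$ and $\gamma2^d\le128K$.

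Normalization costs $4K$ measurements. Line 1 costs at most $T(K+2^d)$, line 2 at most $K(T+1)$, and line 3 at most $80\gamma(K+T2^d)$. The total is $O(K(T+\gamma))=O(\Phi(K))$.

*Sound jobs.* Write $Q=Q_l$ and $A=A_{i,l}$. Call job $(i,l)$ *sound* if its bucket was dropped at an earlier stage, or if all of the following hold.

- **(S1)** $|\hat F_{i,l}-F_{l,0}(A)|\le2Q^{-5}$.
- **(S2)** If the bucket is not dropped at stage $l$, then $A$ is nonempty, the decoded digits are those of its leader, and $Q^3|\hat F_{i,l}\hat u_{i,l,r}-F_{l,r}(A)|\le4/Q$ for all $r\ge1$.
- **(S3)** $Q^6|\tilde F_{i,l}-F_{l,0}(A)|\le4/Q$.

The *neighbors* of a job are the jobs scheduled to open when it opens or to close when it closes. They are determined in advance, and there are at most two at each stage. Let $\Lambda_{i,l}$ be the maximum of $|F_{l,r}(A')|$ over all $r$ and all stage-$l$ cells $A'$ of bucket $i$.

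We claim that job $(i,l)$ is sound under the following conditions, where references to stage $J+1$ are omitted.

- **(i)** Bucket $i$ is regular at stages $l$ and $l+1$.
- **(ii)** The sum of $Q_{l'}^6\Lambda_{i',l'}$ over its neighbors with $l'<l$ is at most $Q$.
- **(iii)** Its neighbors with $l'>l$, and job $(i,l+1)$, are sound.

In each measurement read by the job, the lower stages contribute at most $Q$. The higher stages leave a subtraction error of at most $\sum_{l'>l}4/Q_{l'}\le1$. The error in $\hat F_{i,l}$ is thus at most $(Q+1)Q^{-6}$, which proves (S1).

Suppose that the bucket is not dropped. Then $|\hat F_{i,l}|\ge1/Q$, so $A$ is nonempty by (S1). Let $j$ be its leader. By (3),
$$|\hat F_{i,l}-f_j|\le3Q^{-5},\qquad|\hat F_{i,l}\,u_{l,r}(j)-F_{l,r}(A)|\le4Q^{-4}.\tag{5}$$
The ratio rounded in line 3 differs from $u_{l,r}(j)$ by at most $(4/Q+Q+1)/Q^2<1/2$. This proves (S2).

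If $\tilde F_{i,l}$ is measured separately, (S3) is immediate. Otherwise $\tilde F_{i,l}=\hat F_{i,l+1}$, and $j$ is also the leader of $A_{i,l+1}$. Soundness and regularity at stage $l+1$ give $|\tilde F_{i,l}-f_j|\le3Q_{l+1}^{-5}\le3Q^{-7}$. Together with (3), this proves (S3) and the claim.

*Probability of soundness.* Summing second moments over cells and over $r$ gives $\mathbb E\Lambda_{i,l}^2\le Q_l^4$. For $l\ge2$, the sum in (ii) therefore has mean at most
$$2\sum_{l'<l}Q_{l'}^8\le4Q_{l-1}^8\le4Q_l^{1/2}.$$
Let $p_l$ be the largest probability that a stage-$l$ job is not sound. Lemma 1 and a union bound give, for $l\ge2$,
$$p_l\le\frac{14}{Q_l}+\frac4{\sqrt{Q_l}}+3\sum_{l'>l}p_{l'}.$$
Since $Q_{l+1}\ge Q_l^{16}$, backward induction yields $p_l\le6/\sqrt{Q_l}$. Likewise, the probability that a bucket is regular at stage 1 while its first job is not sound is at most $6/\sqrt{Q_1}$.

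*The dominant coordinate.* Let $i$ and $j$ be as in the theorem. Consider the following failures.

- The bucket is irregular at stage 1. By Chebyshev's inequality, this has probability at most $Q_1^{18}\kappa^2=Q_1^{-2}$.
- It is irregular at a later stage. This has probability at most $1/Q_1$.
- It is regular at stage 1, but one of its jobs is not sound. This has probability at most $7/\sqrt{Q_1}$.
- We have $|f_j|<2/Q_1$. Since $|f_j|\ge\|f^{(i)}\|_2/2$, this has probability at most $\mathbb P(\chi_4^2>Q_1^2/16)\le64/Q_1^2$.
- Another coordinate has all the digits of $j$. This has probability at most $mQ_{J+1}^{-80}\le1/Q_1$.

These probabilities sum to less than $10^{-3}$. If none of the failures occurs, then (3), (S1) and (S2) show inductively that the bucket is never dropped and that $j$ leads every $A_{i,l}$. Hence $A_{i,J+1}=\{j\}$. ∎

**Proof of Theorem 2.** Define a procedure $\mathrm{Find}(s)$ as follows. Assign the coordinates independently and uniformly to $K=1000s/\kappa^2$ buckets, run Algorithm 1, and measure each returned coordinate exactly. By (2), this costs $O(\Phi(s))$ measurements.

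Suppose that $x_j\ne0$ and $x_j^2\ge\mathrm{tail}_s(x)^2/s$. Another of the $s$ largest coordinates shares its bucket with probability at most $s/K$. The remaining coordinates contribute squared norm greater than $\kappa^2x_j^2$ with probability at most $s/(K\kappa^2)$. Theorem 1 then gives
$$\mathbb P(\mathrm{Find}(s)\text{ misses }j)\le1/100.\tag{6}$$
In both algorithms below, $\hat x$ equals $x$ on the coordinates found and is zero elsewhere.

*Sparse recovery.* Let $\tau=\mathrm{tail}_k(x)$ and $\vartheta_l=\varepsilon\tau^22^l/k$. These quantities are used only in the analysis. Put $k_l=\lceil4k2^{-l}/\varepsilon\rceil$ and $l^*=\lfloor\log_4k\rfloor+1$. For $l=0,\dots,l^*-1$, run $\mathrm{Find}(k_l)$ on the residual obtained by zeroing the coordinates already found.

Among the $k$ largest coordinates, let $H_0$ contain the nonzero ones with $x_j^2\ge\vartheta_0$. Let $H'_{l+1}$ be the elements of $H_l$ missed in round $l$, and let $H_{l+1}=\{j\in H'_{l+1}:x_j^2\ge\vartheta_{l+1}\}$. Let $\mathcal A_l$ be the event that $|H_u'|\le k4^{-u}$ for all $1\le u\le l$.

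On $\mathcal A_l$ we have $|H_l|\le k_l$, and the squared norm of the residual outside $H_l$ is at most
$$\tau^2+k\vartheta_0+\sum_{u=1}^lk4^{-u}\vartheta_u\le(1+2\varepsilon)\tau^2\le k_l\vartheta_l.\tag{7}$$
Thus (6) applies to every element of $H_l$. By induction, $\mathbb E[|H'_{l+1}|\mathbf 1_{\mathcal A_l}]\le k\,100^{-l-1}$. Markov's inequality shows that $\mathcal A_{l^*}$ fails with probability at most $\sum_{l\ge1}25^{-l}=1/24$.

On $\mathcal A_{l^*}$ the set $H_{l^*}$ is empty, so (7) gives $\|\hat x-x\|_2\le(1+\varepsilon)\tau$. By (2), the total cost is $O\big(\sum_l2^{-l}(l+2)^2\Phi(k_0)\big)=O(\Phi(\lceil k/\varepsilon\rceil))$.

*Approximation on the $\ell_p$ ball.* If $\|x\|_p\le1$, then $\mathrm{tail}_s(x)^2\le s^{1-2/p}$. Hence (6) applies whenever $|x_j|^p\ge1/s$. For $l=0,\dots,\lfloor\log k\rfloor$, run $\mathrm{Find}(\lceil k2^{-l}\rceil)$ on $x$ independently $l+1$ times. By (2), the cost is $O(\Phi(k))$.

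A coordinate with $2^l\le k|x_j|^p<2^{l+1}$ qualifies in at least $l^2/2$ runs, so it is missed with probability at most $10^{-l^2}$. A coordinate with $k|x_j|^p<1$ satisfies $|x_j|^q\le|x_j|^pk^{1-q/p}$. Summing over coordinates,
$$\mathbb E\|\hat x-x\|_q^q\le k^{1-q/p}\sup_{l\ge0}2^{(l+1)(q/p-1)}10^{-l^2}.$$
The supremum depends only on $p$ and $q$. Apply Jensen's inequality, and replace $k$ by a sufficiently large constant multiple. ∎

### B.2 Proofs of Section 4.1

**Proof of Lemma 2.** Condition on all $I_i$ and $a_i$. The algorithm is then a deterministic adaptive algorithm applied to $z$. By (G3), given $V$, the vector $\tilde y=(\langle w_t,z\rangle)_{t\le n}$ has density $\varphi_{N_n}(\tilde y)$.

Write $\sigma=h^{-2}$, $v_l=\sigma^24^{-l}$ and $g=g_n$. The definition of $N_n$ gives
$$V_jg(j)^2\le1,\qquad\sum_jV_jg(j)^2=n.\tag{8}$$
In particular, $\sigma g(j)\le2^h$. Fix $j$ and $l\in[h]$, and let $\mathcal E_l=\{2^{l-1}<\sigma g(j)\le2^l\}$. On $\mathcal E_l$, (8) gives $V_j<v_{l-1}$, and hence $V_j\le v_l$.

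Take $(\tilde y,V)\in\mathcal E_l$. Keep $\tilde y$, and hence $W_n$, fixed, and raise $V_j$ to $v_l$. This is an update of the form (G2), with $u\le v_lg(j)^2\le1$. The old density is at most $\sqrt2$ times the new one. The new value of $V_jg(j)^2$ is at least $1/8$. Integrating over $\tilde y$ and the independent variances, we obtain
$$\mathbb P(\mathcal E_l)\le\sqrt2\,\mathbb P\big(V_jg(j)^2\ge\tfrac18\,\big|\,V_j=v_l\big)\le8\sqrt2\,\frac{2M}{2^l}\,\mathbb E\big[V_jg(j)^2\mathbf 1\{V_j=v_l\}\big].$$
Therefore
$$\mathbb E[\sigma g(j)]\le1+\sum_{l=1}^h2^l\,\mathbb P(\mathcal E_l)\le1+23M\,\mathbb E[V_jg(j)^2].$$
Sum over the $kM$ coordinates and use (8). ∎

**Proof of Lemma 3.** Let $\mathcal H=(V,(I_i)_{i\in[k]},(a_i)_{i\notin P})$. Given $\mathcal H$, the vector $x$ is Gaussian, with mean $\sum_{i\notin P}a_ie_{I_i}$ and covariance $\mathrm{diag}(V)+\sum_{i\in P}e_{I_i}e_{I_i}^\top$.

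Let $C_t$ be the Cholesky factor of $\Sigma_t^P$. Let $\zeta_t$ be the last coordinate of $C_t^{-1}(y_1,\dots,y_t)^\top$. For $i\notin P$, let $\delta_i(t)$ be the last coordinate of $C_t^{-1}W_te_{I_i}$, so that $|\delta_i(t)|\le\rho_i(t)$. By (G3), given $\mathcal H$ and the earlier answers,
$$\zeta_t\sim\mathcal N\Big(\sum_{i\notin P}a_i\delta_i(t),\,1\Big).$$
The map from $\zeta_t$ to $y_t$ is affine and invertible. It depends only on the earlier answers, $V$ and $(I_i)_{i\in P}$.

Put $\mu_t=\sum_{i\in S:\,t_i>t}a_i\delta_i(t)$, so that $|\mu_t|\le\bar\mu_t$. Define a behavioral law $\mathbb Q$ that keeps the distribution of $\mathcal H$ and generates the answers by
$$\zeta_t=\sum_{i\notin P}a_i\delta_i(t)-\mu_t+\omega_t,$$
where the $\omega_t$ are independent standard Cauchy variables. The heavy tails make $\mathbb Q$ defensive. Using $\omega_t^2\le2\mu_t^2+2(\omega_t-\mu_t)^2$, the importance weight of step $t$ is
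$$\sqrt{\tfrac\pi2}\,(1+\omega_t^2)\,e^{-(\omega_t-\mu_t)^2/2}\le\sqrt{\tfrac\pi2}\,\big(1+2\mu_t^2+\tfrac4e\big)\le4(1+\bar\mu_t^2).$$
The random variable in the lemma depends only on $\mathcal H$ and on the answers before time $t^*$. Its expectation is therefore at most $\mathbb E_{\mathbb Q}\prod_{i\in S}R_i(t_i)$.

Under $\mathbb Q$, for $i\in S$, the location $I_i$ is not used to generate any answer before time $t_i$. We may thus draw it after $y_{t_i-1}$, drawing locations with equal times one after another. At that moment $\pi_{t_i,i}$ is already determined and $I_i$ is uniform on $B_i$. Hence $R_i(t_i)$ has conditional mean 1, and the product has mean 1. ∎

### B.3 Proofs of Section 4.2

**Proof of Lemma 4.** Suppose that $(s,t]$ is a jump of every spike in a set $S\subseteq P$ with $|S|>t-s$. Write $|u|_V^2=\sum_ju_j^2/V_j$. By (G1), for each $i\in S$ there is a vector $u^i$ with
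$$W_su^i=W_se_{I_i},\qquad|u^i|_V=g_s(I_i).$$
If $s=0$, take $u^i=0$.

The vectors $e_{I_i}-u^i$ lie in $\ker W_s$, and $W_t$ has only $t-s$ further rows. Hence there is a nonzero $(c_i)_{i\in S}$ with $W_t\sum_ic_i(e_{I_i}-u^i)=0$. Choose $i$ to maximize $|c_i|G_i(s)$, and rescale so that $c_i=1$. Then
$$W_te_{I_i}=W_t\Big(\sum_{i'\in S}c_{i'}u^{i'}-\sum_{i'\in S\setminus\{i\}}c_{i'}e_{I_{i'}}\Big).$$
Applying (G1) to $\Sigma_t^{P\setminus\{i\}}$ gives
$$\rho_i(t)\le\sum_{i'\in S}|c_{i'}|\big(g_s(I_{i'})+1\big)\le k\,G_i(s).$$
This contradicts the definition of a jump and proves the first claim.

Now fix a family of disjoint jumps for each $i\in P$. For $r=2^u$, consider the jumps with length in $[r,2r)$ and left endpoint in $[ar,(a+1)r)$, where $a\ge0$ is an integer. Each spike has at most one of them. By monotonicity, if it has one, then $(ar,\min\{(a+3)r,n\}]$ is also a jump of that spike. There are thus at most $\min\{3r,k\}$ such jumps.

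At most $n/r$ values of $a$ can occur. The number of jumps with length in $[2^u,2^{u+1})$ is therefore at most $n\min\{3,k2^{-u}\}$. Summing over $u\ge0$ gives at most $5n\log 2k$. Summing with weights $u+2$ gives $O(n\log^2 2k)$. ∎

**Proof of Theorem 3.** By fixing its internal randomness, we may assume that the algorithm is deterministic. Throughout, $h$ is sufficiently large. Let
$$\mathcal G=\{Z\le h^3\}\cap\{\max_i|a_i|\le h\}.$$
By Lemma 2, $\mathbb P(\mathcal G)\to1$ as $h\to\infty$, uniformly in $k$, $n$ and the algorithm. On $\mathcal G$, the normalizer of every proposal is at most $M(1+h^3)$. Hence
$$G_i(t)\le h^4R_i(t)\qquad\text{for all }i\in[k],\ t\in[n+1].\tag{9}$$

Draw a uniform subset $P\subseteq[k]$ and a uniform index $\iota\in[k]$, independently of each other and of everything else. If a nonnegative variable $X_i$ depends on $P$ only through $P\setminus\{i\}$, then
$$\mathbb EX_i=2\,\mathbb E[X_i\mathbf 1\{i\in P\}]=2\,\mathbb E[X_i\mathbf 1\{i\notin P\}].\tag{10}$$
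Lemma 4 and (10) give
$$\mathbb EU_\iota\le10\nu\log 2k,\qquad\mathbb EU'_\iota=O(\nu\log^2 2k).\tag{11}$$
The event $\mathcal E=\mathcal G\cap\{\hat I_\iota=I_\iota\}$ has probability at least $1/5$. We prove two bounds on $\log h$.

*First bound.* For $\beta\ge\log h$, let $\tau_i(\beta)$ be the first $t\in[n]$ with $\rho_i(t)>2^\beta$, or $n+1$ if there is none. Condition on $P$, and take $S=[k]\setminus P$ in Lemma 3.

Suppose that $\mathcal G$ holds and that $\tau_i(\beta)=t_i$ for all $i\in S$. Then $\bar\mu_t\le kh2^\beta\le2^{3\beta}$, so $4(1+\bar\mu_t^2)\le2^{7\beta}$. Sum over the at most $(n+1)^k$ choices of $(t_i)$ and use (9). This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{i\notin P}G_i(\tau_i(\beta))\Big]\le(n+1)^kh^{4k}2^{7n\beta}\le2^{12n\beta},$$
which also holds when $S$ is empty. Thus $X=\mathbf 1_{\mathcal G}\sum_{i\notin P}\log G_i(\tau_i(\beta))$ satisfies $\mathbb E2^X\le1+2^{12n\beta}$. Jensen's inequality gives $\mathbb EX\le13n\beta$. By (10),
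$$\mathbb E\big[\mathbf 1_{\mathcal G}\log G_\iota(\tau_\iota(\beta))\big]\le26\nu\beta.\tag{12}$$

Put $\Gamma=521\nu$ and $\beta_u=\Gamma^u\log h$. Fix $u\ge0$ with $\beta_{u+2}\le h$. By (12) and Markov's inequality, with probability at least $1/5-2/20=1/10$, the event $\mathcal E$ holds and
$$\log G_\iota(\tau_\iota(\beta))\le520\nu\beta\qquad\text{for both }\beta\in\{\beta_u,\beta_{u+1}\}.$$
On $\mathcal E$ we have $\log G_\iota(n+1)>h$. The last display therefore forces $\tau_\iota(\beta_{u+1})\le n$. Moreover,
$$\rho_\iota(\tau_\iota(\beta_{u+1}))>2^{\beta_{u+1}}\ge2^{\beta_u}G_\iota(\tau_\iota(\beta_u))\ge k\,G_\iota(\tau_\iota(\beta_u)).$$
Since $\rho_\iota(t)\le G_\iota(t)$, the two times are distinct, and $(\tau_\iota(\beta_u),\tau_\iota(\beta_{u+1})]$ is a jump.

These intervals are disjoint for different $u$. There are at least $\log(h/\log h)/\log\Gamma-2$ admissible values of $u$. Comparing with (11),
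$$\frac{\log(h/\log h)}{\log\Gamma}\le2+100\nu\log 2k.$$
Hence $\log h=O(\nu\log(2k)\log(2\nu))$.

*Second bound.* Condition on $P$ and $\iota$. Apply Lemma 3 with $P\setminus\{\iota\}$ in place of $P$ and with $S=\{\iota\}$. This replacement leaves $\rho_\iota$ unchanged. By Markov's inequality and a union bound, with probability at least $1-(n+1)/h^2$,
$$R_\iota(t)\le h^2\prod_{s<t}4\big(1+a_\iota^2\rho_\iota(s)^2\big)\qquad\text{for all }t\in[n+1].$$
This event and $\mathcal E$ hold together with probability at least $1/6$. When they do, (9) gives
$$\log G_\iota(t)\le b(t):=6\log h+\sum_{s<t}\log\big(4(1+h^2\rho_\iota(s)^2)\big).$$
In particular, $b(n+1)\ge h$.

Set $s_0=1$. Let $s_{u+1}$ be the first $t\le n$ for which $(s_u,t]$ is a jump of spike $\iota$. If there is none, set $s_{u+1}=n+1$ and stop. For $s_u\le s<s_{u+1}$, we have $\rho_\iota(s)\le kG_\iota(s_u)\le k2^{b(s_u)}$. Each corresponding summand of $b$ is at most $\log(8h^2k^2)+2b(s_u)\le3b(s_u)$. Therefore
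$$b(s_{u+1})\le\big(1+3(s_{u+1}-s_u)\big)\,b(s_u)\le\big(2(s_{u+1}-s_u)\big)^2\,b(s_u).$$
All these intervals except the last are disjoint jumps, and the last has length at most $n$. It follows that
$$\log\frac{h}{6\log h}\le2U'_\iota+2\log 2n.$$
As $n\le h^{1/8}$, this gives $U'_\iota\ge\frac14\log h$. Thus $\mathbb EU_\iota'\ge\frac1{24}\log h$, and (11) yields $\log h=O(\nu\log^2 2k)$.

Taking the smaller of the two bounds proves the theorem. ∎

### B.4 Proof of Section 4.3

**Proof of Theorem 4.** The upper bounds follow from Theorem 2 and (2). For the lower bounds, fix an algorithm with $n$ measurements that has the required guarantee.

*Step 1: $n=\Omega(k)$.* In case (a), let $x$ be standard Gaussian on the first $k$ coordinates and zero elsewhere. The algorithm must recover $x$ exactly with probability at least $2/3$. If $n<k$, the conditional law of $x$ given the answers has no atoms. Hence $n\ge k$.

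In case (b), we use the following result of Kunsch (2016); see also Krieg et al. (2024, Section 4). Suppose that a convex symmetric input set contains the ball of radius $r$, in the error norm, of some $2n$-dimensional subspace. Then every randomized adaptive algorithm with $n$ measurements has worst-case expected error at least $r/30$.

If $2n\le m$, a coordinate subspace gives $r=(2n)^{1/q-1/p}$, and so $n=\Omega_{p,q}(k)$. If $2n>m$, then $n\ge k/2$.

*Step 2: parameters.* In case (a), put $k'=k$. In case (b), put $k'=\lfloor ck\rfloor$, where $c^{1/p-1/q}=1/(2\cdot10^5)$, and take $k_0=\lceil1/c\rceil$. By (2), it suffices to prove $n=\Omega(\Phi(k'))$.

Write $D=D_{k'}$. If $D$ is bounded by a constant $D_0$, Step 1 suffices. Suppose that $D>D_0$, where $D_0$ is sufficiently large, depending on $C$ in case (a). Then $m$ is large and $2k'\le(\log m)^{1/(D_0-2)}$. For $h=\lfloor\log(m/k')\rfloor$, it follows that
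$$h\ge\max\{h_0,\tfrac12\log m\},\qquad k'D\le h^{1/8},\qquad D\le\frac{2\log h}{\log 2k'}.\tag{13}$$
Embed the instance (4) with $k'$ spikes in $\mathbb R^m$. It satisfies $\mathbb E\|z\|_1\le2h^{-7/8}$. Given an estimate $\hat x$, let $\hat I_i$ maximize $|\hat x_j|$ over $j\in B_i$.

*Step 3: the algorithm locates the spikes.* In case (a), $\mathrm{tail}_k(x)\le\|z\|_1$. When the algorithm succeeds, $\hat I_i=I_i$ for every $i$ with $|a_i|>2(C+1)\|z\|_1$. Each guess is thus correct with probability at least $2/3-o(1)$ as $h\to\infty$.

In case (b), $\mathbb E\|x\|_p\le2k'^{1/p}$. Run the algorithm on $x/(20k'^{1/p})$ and rescale its output. Two applications of Markov's inequality show that, with probability at least $0.8$,
$$\|\hat x-x\|_q\le200\,k'^{1/p}k^{1/q-1/p}\le\tfrac1{100}(k'/10)^{1/q}.$$
On this event, at most $k'/10$ blocks contain an error larger than $1/100$. In any other block, the guess is correct provided that $|a_i|>1/10$ and $\|z\|_\infty\le1/100$. Since $\mathbb P(|a_i|\le1/10)<0.08$, the expected fraction of correct guesses is at least $0.62-o(1)$.

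In both cases, this fraction is at least $1/4$ when $D_0$ is large enough.

*Step 4: conclusion.* Pad the algorithm to $n'=\max\{n,k'\}$ measurements, and put $\nu=n'/k'$. By Step 1, $n'=O(n)$. If $\nu>D$, then $n'\ge\Phi(k')$. Otherwise $n'\le h^{1/8}$ by (13), and Theorem 3 applies. Using (13) and $2\nu\le D^2$, we get
$$D\le2C_0\,\nu\log\min\{2\nu,2k'\}\le4C_0\,\nu\log\min\{D,2k'\}.$$
Hence $n'\ge\Phi(k')/(4C_0)$, as required. ∎
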